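# Accuracy of $k$-Column Convex Relaxations for the Bilinear Matrix Inequality Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Lower bounds for the Bilinear Matrix Inequality Eigenvalue Problem come from convex relaxations of the set of points $(x,y,xy^T)$, where $(x,y)$ ranges over a box in $\mathbb R^n\times\mathbb R^m$. Fukuda and Kojima proved that inequalities on two columns of $xy^T$ describe its convex hull when $n=2$. It was shown recently that an exact description for all $m$ requires $K=2^n-n$ columns.

This article estimates the relative gap, in the worst case over $m$, left by all valid inequalities on $k$ columns. For $k\le K$ the gap is at most $6\sqrt{n/k-n/K}$. For large $n$, this is optimal up to a constant factor when $k$ is bounded by a fixed power of $n$, and up to a power of $\log k$ when $k\le 2^n/n^6$. For each fixed $k$ we find the exact leading constant as $n\to\infty$. In particular, the Fukuda–Kojima relaxation has gap $(1+o(1))\sqrt{\pi n/8}$.

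**Keywords:** Bilinear Matrix Inequality, Convex Relaxation, Correlation Polytope, Sparse Cut, Bell Inequality.

## 1 Introduction

Branch-and-cut algorithms for *Bilinear Matrix Inequalities* (BMIs) depend on the quality of their convex relaxations. Cuts with few variables keep these relaxations manageable, and this paper asks how much accuracy such cuts can deliver.

Let $B_{ij}$ be symmetric matrices of a common size and let $\mathcal H\subset\mathbb R^n\times\mathbb R^m$ be a full-dimensional box. Put
$$B_L(x,y,W)=B_{00}+\sum_i x_iB_{i0}+\sum_j y_jB_{0j}+\sum_{i,j}w_{ij}B_{ij}.$$
The *BMI Eigenvalue Problem* (BMIEP) is to minimize the convex function $\lambda_{\max}[B_L(x,y,W)]$ over
$$\mathcal F_W=\{(x,y,xy^T):(x,y)\in\mathcal H\}.$$
The convex hull of $\mathcal F_W$ is affinely equivalent to the correlation polytope of a complete bipartite graph. In physics it is the two-party Bell polytope with binary outcomes.

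Earlier work on this hull concerns mostly exact descriptions. Fukuda and Kojima [10] showed that the inequalities of Al-Khayyal and Falk [1] suffice when $\min\{n,m\}=1$. Their main theorem states that adding inequalities on $2\times2$ submatrices suffices when $\min\{n,m\}=2$. The case $n=m=2$ is also Fine's theorem [8], and several other small cases were settled by computer [7]. Zambrini Cruzeiro and Gisin [22] proved that $2^n-n$ columns always suffice and that this number cannot be lowered. A finite cutoff was obtained independently by Steffinlongo and Renner [18]. See Yang and Qian [21] for extensions and further history.

As for approximation, Boland *et al.* [4] showed that the worst gap of the McCormick relaxation of a bilinear function grows like the square root of the number of variables. Dey, Molinaro and Wang [6] studied sparse cuts for general polytopes. Closer in method are the approximation of zonoids by sums of few segments [5, 15, 17, 20] and the computation of summing norms with few vectors [11]. Our upper bounds adapt techniques from that literature.

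Our main contribution is the lower bounds, together with the exact constant for fixed $k$. Lower bounds for sparsification, such as those of Li, Wang and Woodruff [13], concern two-sided approximation of a given function. A cut only has to separate a given point, and its coefficients are arbitrary. We therefore construct points far from the hull whose restriction to *every* set of $k$ columns lies in the corresponding hull.

Section 2 defines the relaxations and their gap. Section 3 states the bounds and their consequences for the BMIEP, and Section 4 lists what remains open. The theorems are proved in the Appendix.

### 1.1 Notation

| Symbol | Meaning |
|---|---|
| $[\mathcal A]$ | convex hull of $\mathcal A$ |
| $w_j$ | $j$-th column of $W$ |
| $Q_n$ | $\{-1,1\}^n$, with the uniform distribution unless stated otherwise |
| $\xi_1,\xi_2,\dots$ | independent uniform signs |
| $\chi_T(x)$, $\widehat G(T)$ | $\prod_{i\in T}x_i$ and $\mathbb E[G\chi_T]$ |
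| $\rho_k$ | $\frac1k\mathbb E\lvert\xi_1+\dots+\xi_k\rvert$ |
| $\binom n{\le j}$ | $\sum_{i=0}^j\binom ni$ |
| $K$ | $2^n-n$ |

We set $\operatorname{sgn}0=0$. Recall that $\rho_k\sqrt k\to\sqrt{2/\pi}$.

## 2 Preliminaries

### 2.1 Convex Relaxations of the BMIEP

An affine change of variables as in [10, Lemma A.1] lets us assume $\mathcal H=[-1,1]^{n+m}$. It does not mix different columns. We write $\mathcal C=[\mathcal F_W]$, and say that an inequality *uses column $j$* if $y_j$ or some $w_{ij}$ has a nonzero coefficient in it.

**Definition 2.1** *The $k$-column relaxation $\mathcal E^k$ is the set of points satisfying every linear inequality that is valid for $\mathcal C$ and uses at most $k$ columns.*

Equivalently, each restriction of the point to $x$ and at most $k$ columns lies in the hull of that smaller size. By [10, Theorems 2.2 and 2.5], applied to $n\times1$ and $n\times2$ blocks, $\mathcal E^1$ is the McCormick polytope $\widetilde{\mathcal F}_W$ and $\mathcal E^2$ is the Fukuda–Kojima polytope $\widetilde{\mathcal E}_W$.

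### 2.2 Gap of a Relaxation

**Definition 2.2** *The gap $\delta(n,k)$ is the least $\delta\ge0$ such that $\mathcal E^k\subseteq(1+\delta)\,\mathcal C$ for every $m$.*

The dilation is about the origin, which corresponds to the center of the box. The main theorem of [10] amounts to $\delta(2,2)=0$ together with the description of the $2\times2$ hull. Its recent extension reads as follows.

**Proposition 2.3** [22] *For $n\ge2$, we have $\delta(n,k)=0$ if and only if $k\ge K$.*

Our proofs do not use this proposition.

## 3 Bounds for the $k$-Column Relaxations

### 3.1 Description of the Bounds

For $1\le k\le K$, let $d=d(n,k)$ be the least positive integer with $\binom n{\le d}\ge k$.

**Theorem 3.1** *Let $1\le k\le K$. Then:*

(a) $\displaystyle\delta(n,k)\le6\sqrt{\frac nk-\frac nK}$;

(b) $\displaystyle\delta(n,k)\le\frac{Cn}{d\sqrt k}$ *for an absolute constant $C$.*

Part (a) contains $\delta(2,2)=0$ and, more generally, $\delta(n,K)=0$. The next theorem goes in the opposite direction.

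**Theorem 3.2** *Let $1\le k\le K$. There is an absolute constant $n_0$ such that:*

(a) *if $d\le2^{-17}n$, then* $\displaystyle\delta(n,k)\ge\frac{2^{-15}}d\sqrt{\frac nk}$;

(b) *if $n\ge n_0$ and $k\le2^n/n^6$, then* $\displaystyle\delta(n,k)\ge\frac1{96\,n^3\sqrt k}$.

**Corollary 3.3** *Fix $A\ge1$ and let $n$ be sufficiently large.*

1. *If $k\le n^A$, then $\delta(n,k)=\Theta_A(\sqrt{n/k})$.*
2. *If $n^{-A}\le\varepsilon\le1$, the least $k$ with $\delta(n,k)\le\varepsilon$ is $\Theta_A(n/\varepsilon^2)$.*
3. *If $2\le k\le2^n/n^6$, then $\delta(n,k)=\Omega\big(\sqrt{n/k}\,/(\log k)^{7/2}\big)$.*

*Proof:* If $k$ is bounded by a fixed power of $n$, then $d$ is bounded. This gives the first two statements. For the third, note that $d\le\lceil\log_2k\rceil$. Either Theorem 3.2(a) applies, or $n=O(\log k)$ and we use Theorem 3.2(b). ∎

Some loss in the third statement is unavoidable. If $k\ge2^{\gamma n}$ for a fixed $\gamma>0$, then $d=\Omega(n)$, and Theorem 3.1(b) gives $\delta(n,k)=O(1/\sqrt k)$.

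For fixed $k$ the leading constant can be identified.

**Theorem 3.4** *For all $n$ and $k$ we have $1+\delta(n,k)\ge\rho_k/\rho_n$. For fixed $k$ and $n\to\infty$,*
$$\delta(n,k)=(\rho_k+o(1))\sqrt{\pi n/2}.$$

Here $\rho_1=1$, $\rho_2=\rho_3=\frac12$ and $\rho_4=\rho_5=\frac38$. So the cuts of [10] asymptotically halve the McCormick gap, and adding all three-column cuts does not change the leading term. Table 1 collects the results.

Table 1: The gap for large $n$

| Range of $k$ | $\delta(n,k)$ |
|---|---|
| fixed | $(\rho_k+o(1))\sqrt{\pi n/2}$ |
| $k\le n^A$ | $\Theta_A(\sqrt{n/k})$ |
| $2\le k\le2^n/n^6$ | $\sqrt{n/k}$ up to a factor $O((\log k)^{7/2})$ |
| $2^n/n^6<k<K$ | positive [22], and at most $6\sqrt{n/k-n/K}$ |
| $k\ge K$ | $0$ [22] |

### 3.2 Consequences for the BMIEP

Let $v_k$ and $v_*$ be the minima of $\lambda_{\max}[B_L]$ over $\mathcal E^k$ and $\mathcal C$, and let $\lambda_0$ be its value at the origin.

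**Proposition 3.5** *We have $0\le v_*-v_k\le\delta(n,k)(\lambda_0-v_*)$. No smaller factor works for all $m$, even for $1\times1$ matrices, where $v_*$ is the optimal value of the BMIEP itself.*

*Proof:* Write $\delta=\delta(n,k)$ and let $z$ attain $v_k$. Then $z/(1+\delta)\in\mathcal C$, so convexity gives $(1+\delta)v_*\le v_k+\delta\lambda_0$. For the last claim, take $B_L=-f$, where the linear function $f$ separates a point of $\mathcal E^k$ from a smaller dilate of $\mathcal C$. ∎

**Remark 3.6** *For $k\ge n/8$, Theorem 3.2 remains true if $\mathcal E^k$ is intersected with the standard semidefinite (Shor) relaxation.* Indeed, the points constructed in its proof have $x=0$, $y=0$ and $\|w_j\|_2\le\frac65\sqrt{2/\pi}<1$. A positive semidefinite moment matrix with unit diagonal is obtained from the blocks $X=I$ and $Y=W^TW+\operatorname{diag}(1-\|w_j\|_2^2)$.

## 4 Concluding Remarks

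Exactness requires cuts on exponentially many columns. In contrast, for large $n$, a relative accuracy $\varepsilon\in[n^{-A},1]$ is reached with $\Theta_A(n/\varepsilon^2)$ columns and no fewer. These are worst-case statements about the full relaxations, and they give no efficient separation algorithm.

Two questions remain open. For superpolynomial $k\le2^n/n^6$, our bounds leave a factor of at most a power of $\log k$. For $2^n/n^6<k<K$, we have no lower bound matching Theorem 3.1(a).

## References

[1] F. A. Al-Khayyal and J. E. Falk, "Jointly constrained biconvex programming," *Math. Oper. Res.* **8** (1983).

[2] A. Ambainis, D. Leung, L. Mancinska and M. Ozols, "Quantum random access codes with shared randomness," arXiv:0810.2937.

[3] B. Barak *et al.*, "Beating the random assignment on constraint satisfaction problems of bounded degree," in: *APPROX/RANDOM*, 2015.

[4] N. Boland, S. S. Dey, T. Kalinowski, M. Molinaro and F. Rigterink, "Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions," arXiv:1507.08703.

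[5] J. Bourgain, J. Lindenstrauss and V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.* **162** (1989).

[6] S. S. Dey, M. Molinaro and Q. Wang, "How good are sparse cutting-planes?," arXiv:1405.1789.

[7] M. Deza and M. Dutour Sikirić, "Enumeration of the facets of cut polytopes over some highly symmetric graphs," arXiv:1501.05407.

[8] A. Fine, "Hidden variables, joint probability, and the Bell inequalities," *Phys. Rev. Lett.* **48** (1982).

[9] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica* **19** (1999).

[10] M. Fukuda and M. Kojima, "Branch-and-cut algorithms for the bilinear matrix inequality eigenvalue problem," Research Report B-351, Tokyo Institute of Technology, 1999.

[11] W. B. Johnson and G. Schechtman, "Computing $p$-summing norms with few vectors," arXiv:math/9209215.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, Berlin, 1991).

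[13] Y. Li, R. Wang and D. P. Woodruff, "Tight bounds for the subspace sketch problem with applications," *SIAM J. Comput.* **50** (2021).

[14] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.* **44** (2015).

[15] J. Matoušek, "Improved upper bounds for approximation by zonotopes," *Acta Math.* **177** (1996).

[16] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[17] V. Reis and T. Rothvoss, "Linear-size $\ell_1$ sparsifiers," arXiv:2606.28147.

[18] A. Steffinlongo and M. J. Renner, "An alternative approach to nonlocality: The one-sided Bell polytope," arXiv:2612.17107.

[19] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.* **58** (1976).

[20] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proc. Amer. Math. Soc.* **108** (1990).

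[21] Y.-G. Yang and C. Qian, "Generation of Bell facets and exact quantum bounds," arXiv:2612.25647.

[22] E. Zambrini Cruzeiro and N. Gisin, "How many settings can a tight Bell inequality require?," arXiv:2611.37893.

## A Appendix

Besides textbook facts such as Hoeffding's inequality and Hall's theorem, we use three published results.

**Theorem A.1**

1. [19] *For real $a_i$, $\ \mathbb E|\sum_ia_i\xi_i|\ge\|a\|_2/\sqrt2$. In particular $\rho_k\ge1/\sqrt{2k}$.*
2. [12, Chapter 4] *For finite $S\subset\mathbb R^t$, $\ \mathbb E\max_{s\in S}\sum_i\xi_i|s_i|\le\mathbb E\max_{s\in S}\sum_i\xi_is_i$.*
3. [14] *Let finitely many $v_i\in\mathbb R^N$ and thresholds $c_i\ge0$ satisfy $\sum_i\exp(-c_i^2/16)\le N/16$. Then some $\zeta\in[-1,1]^N$ has at least $N/2$ entries equal to $\pm1$ and satisfies $|\langle v_i,\zeta\rangle|\le c_i\|v_i\|_2$ for all $i$.*

In [14] the entries are arbitrarily close to $\pm1$. The form above follows by compactness.

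Every linear function of $z=(x,y,W)$ can be written as
$$f(z)=\langle u,x\rangle+\sum_jp_jf_j(z),\qquad f_j(z)=b_jy_j+\langle a_j,w_j\rangle,$$
with $p_j\ge0$ and $b_j^2+\|a_j\|_2^2=1$. Put $\ell_j(x)=b_j+\langle a_j,x\rangle$. Then
$$\max_{\mathcal C}f=\Phi(u,p):=\max_{x\in Q_n}\Big(\langle u,x\rangle+\sum_jp_j|\ell_j(x)|\Big).$$
By separation, $\delta(n,k)\le\delta$ holds exactly when $f(z)\le1+\delta$ for all $m$, all $z\in\mathcal E^k$ and all $f$ with $\Phi(u,p)\le1$. For such $f$ we have
$$\|u\|_1\le1,\qquad\sum_jp_j\le\sqrt2.\tag{1}$$
The second bound follows by averaging over $x$ and using Theorem A.1(1).

Finally, let $f^{\rm bil}(W)=f(0,0,W)$. Averaging the values of $f$ at $(x,y,xy^T)$ and $(-x,-y,xy^T)$ gives
$$f^{\rm bil}(xy^T)\le\max_{\mathcal C}f\qquad\text{for }(x,y)\in\mathcal H.\tag{2}$$

### (i) Upper Bounds

**Proof of Theorem 3.1(a):** Fix $z\in\mathcal E^k$ and $f$ with $\Phi(u,p)\le1$.

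The first step is a dual form of the Helly argument in [22]. With the $f_j$ fixed, $f(z)$ is linear in $(u,p)$. The set $\{(u,p):p\ge0,\ \Phi(u,p)\le1\}\subset\mathbb R^{n+m}$ is bounded by (1), and is defined by $p\ge0$ and $2^n$ further linear inequalities. We may assume that $(u,p)$ is a vertex. Then at least $n+m-2^n$ weights $p_j$ vanish, so at most $K$ are positive.

If at most $k$ weights are positive, then $f(z)\le1$. Otherwise, pad the positive weights with zeros to a list of length $K$. Put $L=\min\{K,2(K-k)\}$ and $t=L-(K-k)\ge1$. Let $I$ index the $L$ smallest weights. Their sum $\lambda$ satisfies $0<\lambda\le\sqrt2L/K$.

Draw $j_1,\dots,j_t\in I$ independently with probabilities $p_j/\lambda$, and replace $\sum_{j\in I}p_jf_j$ by $\frac\lambda t\sum_if_{j_i}$. The resulting function $f^*$ has mean $f$ and uses at most $K-L+t=k$ columns. Hence $f(z)\le\mathbb E\max_{\mathcal C}f^*$. By symmetrization and Theorem A.1(2),
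$$\begin{aligned}f(z)-1&\le\frac\lambda t\,\mathbb E\max_{x\in Q_n}\sum_{i=1}^t\big(|\ell_{j_i}(x)|-\mathbb E_{j_i}|\ell_{j_i}(x)|\big)\le\frac{2\lambda}t\,\mathbb E\max_{x\in Q_n}\sum_i\xi_i\ell_{j_i}(x)\\&=\frac{2\lambda}t\,\mathbb E\Big\|\sum_i\xi_ia_{j_i}\Big\|_1\le2\lambda\sqrt{n/t}.\end{aligned}$$
If $k\le K/2$, then $t=k$ and the bound is at most $\sqrt{8n/k}\le4\sqrt{n/k-n/K}$. If $k>K/2$, then $t=K-k$ and it is at most $\sqrt{32nt}/K\le\sqrt{32}\sqrt{n/k-n/K}$. ∎

**Proof of Theorem 3.1(b):** We remove columns by partial coloring, in the spirit of [15, 17]. By part (a) we may assume $n\ge d\ge200$.

Put $D=2\lfloor d/8\rfloor$. We have $\binom n{\le j+1}\ge2\binom n{\le j}$ for $j\le(n-2)/3$, so
$$128\tbinom n{\le D}\le\tbinom n{\le D+7}\le\tbinom n{\le d-1}<k.$$
The Chebyshev series of $|s|$ on $[-1,1]$ has coefficient of absolute value $4/(\pi(4i^2-1))$ in degree $2i\ge2$. Truncating it at degree $D$ leaves an error of at most $2/(\pi(D+1))$. After rescaling, we get a polynomial $P$ of degree at most $D$ with
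$$\big||s|-P(s)\big|\le\eta:=4\sqrt n/d\qquad\text{for }|s|\le\sqrt{n+1}.$$
This range contains all values of the $\ell_j$ on $Q_n$.

Fix $z$ and $f$ as before, and suppose $N>k$ weights are positive. Let $I$ index the $\lceil N/2\rceil$ smallest of them. Each is at most $3/N$, since $\sum p_j\le\sqrt2$. Apply Theorem A.1(3) in $\mathbb R^I$ with:

- threshold $0$ for $(p_j)_j$, for $(p_jf_j(z))_j$, and for $(p_j\widehat{P\circ\ell_j}(T))_j$ with $|T|\le D$;
- threshold $4\sqrt n$ for the vectors $\big(p_j(|\ell_j(x)|-P(\ell_j(x)))\big)_j$, $x\in Q_n$, whose norms are at most $3\eta/\sqrt N$.

The hypothesis holds because $\binom n{\le D}+2+2^n\mathrm e^{-n}\le k/32\le|I|/16$. Changing the sign of $\zeta$ if necessary, at least $N/8$ of its entries equal $-1$.

Replace $p_j$ by $(1+\zeta_j)p_j$ for $j\in I$. This preserves $\sum p_j$, the value $f(z)$, and the function $\sum_jp_jP(\ell_j(x))$ on $Q_n$. So $\Phi$ increases by at most $12\eta\sqrt{n/N}$, and at most $7N/8$ positive weights remain.

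Repeat until at most $k$ remain. Then $f(z)$ is at most the final value of $\Phi$. The increases are dominated by a geometric series with sum $O(\eta\sqrt{n/k})$. ∎

### (ii) A Fixed Number of Columns

The next lemma shows that a matrix in $\mathcal E^k$ is mostly within about $\rho_k$ of a simple matrix. A *rectangle* is the product of a set of rows and a set of columns.

**Lemma A.2** *For every $k$ and $0<\varepsilon<1$ there is $R=R(k,\varepsilon)$ with the following property. Let $(x,y,W)\in\mathcal E^k$, and let $i$ and $j$ be independent random row and column indices. Then there is a matrix $S$ with entries in $[-1,1]$, constant on each member of a partition into at most $R$ rectangles, such that*
$$\Pr\big(|w_{ij}-s_{ij}|>\rho_k+\varepsilon\big)\le\varepsilon.$$

*Proof:* For any rows $(i_\tau)_{\tau\in Q_k}$ and columns $j_1,\dots,j_k$, with repetitions allowed,
$$\frac1{k2^k}\sum_{\tau\in Q_k}\sum_{t=1}^k\tau_tw_{i_\tau j_t}\le\rho_k.\tag{3}$$
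Indeed, (3) uses at most $k$ columns, and at a vertex of $\mathcal C$ its left side is at most $\frac1k\mathbb E_\tau|\sum_t\tau_ty_{j_t}|=\rho_k$.

Put $q=\lceil2/\varepsilon\rceil$, $\theta=\varepsilon/(2q^2)$, $\nu=k2^k$ and $\eta=\theta^{2\nu}/\nu$. Partition $[-1,1]$ into $q$ intervals $I$ of equal length, and let $g_I(i,j)$ be the indicator of $w_{ij}\in I$. Given partitions of the rows and of the columns, let $h_I$ be the conditional expectation of $g_I$ on the resulting rectangles.

By the weak regularity argument of Frieze and Kannan [9], at most $R=4^{1/\eta^2}$ rectangles suffice to ensure
$$|\mathbb E[(g_I-h_I)\mathbf 1_Z]|\le\eta\quad\text{for all }I\text{ and all rectangles }Z.\tag{4}$$
To see this, refine the partitions by any $Z$ violating (4). This increases $\sum_I\mathbb Eh_I^2$ by more than $\eta^2$, and that sum never exceeds $1$.

Call $I,I'$ *far* if their distance exceeds $2\rho_k$, and suppose $I$ is the upper one. Take independent copies $i_\tau$ of $i$ and $j_t$ of $j$. By (3),
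$$\prod_{(\tau,t):\,\tau_t=1}g_I(i_\tau,j_t)\prod_{(\tau,t):\,\tau_t=-1}g_{I'}(i_\tau,j_t)=0.$$
Replace the $\nu$ factors $g$ by the corresponding $h$, one at a time. With all other indices fixed, the remaining factors form a product of a $[0,1]$-valued function of $i_\tau$ and one of $j_t$. So by (4) each replacement changes the expectation by at most $\eta$. With $h=\min\{h_I,h_{I'}\}$, two applications of Jensen's inequality give
$$(\mathbb Eh)^\nu\le\mathbb E\prod_{\tau,t}h(i_\tau,j_t)\le\nu\eta=\theta^{2\nu}.$$

Call $I$ *frequent* on a rectangle of the partition if $h_I\ge\theta$ there. By Markov's inequality, the rectangles with a far pair of frequent intervals have total probability at most $q^2\theta$. Entries lying in an infrequent interval have probability at most $q\theta$.

On any other rectangle, the frequent intervals lie in a subinterval of $[-1,1]$ of length at most $2\rho_k+4/q$. Let $S$ equal its midpoint there, and $0$ elsewhere. The exceptional probability is at most $q^2\theta+q\theta\le\varepsilon$. ∎

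**Proof of Theorem 3.4:** For the lower bound, index the columns by $a\in Q_n$ and take $x=0$, $y=0$, $w_a=\rho_ka$.

Given columns $a^1,\dots,a^k$, choose $y'$ uniformly in $Q_k$ and put $x'_i=\operatorname{sgn}\sum_ta^t_iy'_t$. This is the majority strategy for random access codes [2]. It gives $\mathbb Ex'=0$, $\mathbb Ey'=0$ and $\mathbb E[x'_iy'_t]=\rho_ka^t_i$, so our point lies in $\mathcal E^k$. The function $2^{-n}\sum_a\langle a,w_a\rangle$ equals $n\rho_k$ at this point and has maximum $n\rho_n$ on $\mathcal C$. Hence $1+\delta(n,k)\ge\rho_k/\rho_n$.

For the upper bound, fix $z=(x,y,W)\in\mathcal E^k$ and $f$ with $\Phi(u,p)\le1$ and $p\ne0$. All coordinates of $z$ lie in $[-1,1]$, so (1) gives $f(z)\le3+f^{\rm bil}(W)$. Apply Lemma A.2 with $i$ uniform and $j$ distributed proportionally to $p_j$. The matrix $S$ is a sum of at most $R$ matrices $x'y'^T$ with $(x',y')\in\mathcal H$. Thus $f^{\rm bil}(S)\le R$ by (2).

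For $a\ge0$ we have $\mathbb E|\langle a,\xi\rangle|\ge\mathbb E[\langle a,\xi\rangle\operatorname{sgn}\sum_i\xi_i]=\rho_n\|a\|_1$, and by symmetry the resulting bound holds for every $a\in\mathbb R^n$. With (2) this gives $\sum_jp_j\|a_j\|_1\le1/\rho_n$.

Let $n_j$ count the exceptional entries in column $j$. They contribute at most $2\sum_jp_j\sqrt{n_j}\le3\sqrt{\varepsilon n}$ to $f^{\rm bil}(W-S)$, by (1) and Jensen's inequality. Therefore
$$f(z)\le3+R(k,\varepsilon)+\frac{\rho_k+\varepsilon}{\rho_n}+3\sqrt{\varepsilon n}.$$
Divide by $\sqrt n$, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

### (iii) Encoding Parities by Columns

Both parts of Theorem 3.2 rest on one construction. The Fourier expansion of $|\langle a,x\rangle|$ on which it is based was also used for lower bounds in [13].

Let $r\ge2$ be even, let $\mathcal T$ be a family of $r$-subsets of $\{1,\dots,n\}$, and let $\sigma_T\in\{-1,1\}$ for $T\in\mathcal T$. Define
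$$\mathcal A_T=\Big\{a\in\{0,\pm1\}^n:\ \operatorname{supp}a=T,\ \prod_{i\in T}a_i=(-1)^{r/2-1}\sigma_T\Big\}.$$
Index the columns by $\bigcup_T\mathcal A_T$, and let $z(\alpha)$ be the point with
$$x=0,\qquad y=0,\qquad w_a=\rho_r\Big(1+\frac\alpha{r-1}\Big)a.$$
For even $r$ one has $\rho_r=\binom r{r/2}2^{-r}\le\sqrt{2/(\pi r)}$. Put $\kappa=r\rho_r=\mathbb E|\langle a,x\rangle|$.

**Lemma A.3**

1. *For $a\in\mathcal A_T$, $\ \mathbb E[|\langle a,x\rangle|\chi_T(x)]=\sigma_T\kappa/(r-1)$.*
2. *Suppose that $0<\alpha\le1$, $z(\alpha)\in\mathcal E^k$, and $|\mathcal T|^{-1}\sum_T\sigma_T\chi_T\le\alpha/2$ on $Q_n$. Then $\delta(n,k)\ge\alpha/(2r)$.*

*Proof:* Let $L=\xi_3+\dots+\xi_r$, which is even. Averaging $\xi_1\xi_2|\xi_1+\xi_2+L|$ over $\xi_1,\xi_2$ gives $\frac14(|L+2|+|L-2|-2|L|)=\mathbf 1_{L=0}$. When $L=0$ we have $\xi_3\cdots\xi_r=(-1)^{r/2-1}$. Also $\Pr(L=0)=\binom{r-2}{r/2-1}2^{2-r}=\kappa/(r-1)$. Substituting $\xi_i=a_ix_i$ proves the first statement.

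The Fourier coefficient of $|\langle a,x\rangle|$ at $U\subseteq T$ is $\prod_{i\in U}a_i$ times a number independent of $a$. Its average over $\mathcal A_T$ vanishes unless $U=\emptyset$ or $U=T$. Hence
$$\frac1{|\mathcal A_T|}\sum_{a\in\mathcal A_T}|\langle a,x\rangle|=\kappa\Big(1+\frac{\sigma_T\chi_T(x)}{r-1}\Big).$$
So the average of $\langle a,w_a\rangle$ over all columns is at most $\kappa(1+\frac{\alpha/2}{r-1})$ on $\mathcal C$. At $z(\alpha)$ it equals $\kappa(1+\frac\alpha{r-1})$, and the ratio is at least $1+\alpha/(2r)$. ∎

### (iv) The Lower Bound for $d\le2^{-17}n$

We need many parities, any $k$ of which can be biased simultaneously. A *transversal* of disjoint sets contains exactly one element of each.

**Lemma A.4** *Let $d\le2^{-17}n$, $g=\lfloor n/8\rfloor\le k$, $s=8d+2$ and $\alpha=\frac1{192}\sqrt{g/k}$. There are disjoint sets $V_1,\dots,V_s$, whose union $V$ has at most $4g$ elements, and a family $H$ of $M=2^{20}k$ distinct transversals such that*
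$$\max_{\theta\in\{-1,1\}^V}\sum_{e\in J}c_e\chi_e(\theta)\ge\alpha\|c\|_1\tag{5}$$
*for all $J\subseteq H$ with $|J|\le k$ and all $c\in\mathbb R^J$.*

*Proof:* **The first two parts.** Let $|V_1|=|V_2|=g$ and $\Delta=\lceil2^{11}k/g\rceil\le3\cdot2^{10}k/g$. Choose $M$ edges independently and uniformly from $V_1\times V_2$. A given set of $u\le k/\Delta$ vertices spans at least $\Delta u$ edges with probability at most
$$\binom M{\Delta u}\Big(\frac{u^2}{4g^2}\Big)^{\Delta u}\le q^{\Delta u},\qquad q=\frac{\mathrm eMu}{4g^2\Delta}\le\frac{\mathrm e}{16}<\frac14.$$
There are at most $(2\mathrm eg/u)^u$ such sets, and $(2\mathrm eg/u)q\le2^8\mathrm e^2\le\Delta$. Since $\sum_{u\ge1}(\Delta4^{1-\Delta})^u<1$, we can fix a multigraph in which none of these events occurs.

Any $k'\le k$ of its edges then cover at least $k'/\Delta$ vertices. By Hall's theorem, in any set of at most $k$ edges each edge can be assigned to one of its endpoints so that no vertex receives more than $\Delta$ edges.

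**The other parts.** Let $N=2^h$ be the largest power of two not exceeding $g/(4d)$, and let $V_3,\dots,V_s$ be copies of $\mathbb F_2^h$. Then $|V|\le4g$ and $N\ge n/(128d)$. Since $n/d\ge2^{17}$,
$$N^{4d}\ge(2^{20}\mathrm en/d)^d\ge2^{20}\tbinom n{\le d}\ge M.$$
Give the edges distinct labels $\omega$ in the field of order $N^{4d}$. Using an additive isomorphism, read $(\omega,\omega^3)$ as an element of $V_3\times\dots\times V_s$ and append it to the edge. This defines $H$.

These labels are the classical ones from BCH codes. If $\chi_{e_1}\chi_{e_2}\chi_{e_3}\chi_{e_4}\equiv1$, every vertex is covered an even number of times, so $\sum\omega_i=\sum\omega_i^3=0$. In characteristic two this gives
$$(\omega_1+\omega_2)(\omega_1+\omega_3)(\omega_2+\omega_3)=0.$$
Hence the four transversals coincide in pairs.

**Proof of (5).** We randomize all parts but one and optimize over that one, as in [3]. Assign the members of $J$ to endpoints as above. Without loss of generality, those assigned to $V_1$ carry at least half of $\|c\|_1$. Write
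$$\sum_{e\in J}c_e\chi_e(\theta)=\sum_{v\in V_1}\theta_vZ_v,\qquad Z_v=\sum_{e\in J,\ e\ni v}c_e\chi_{e\setminus\{v\}}(\theta).$$
Choose $\theta$ uniformly outside $V_1$. Then $\mathbb EZ_v^2=\sum_{e\in J,\,e\ni v}c_e^2$, and the pairing property gives $\mathbb EZ_v^4\le3(\mathbb EZ_v^2)^2$. By the Hölder and Cauchy–Schwarz inequalities,
$$\mathbb E|Z_v|\ge\big(\tfrac13\mathbb EZ_v^2\big)^{1/2}\ge\frac1{\sqrt{3\Delta}}\sum_{e\text{ assigned to }v}|c_e|.$$
Now choose each $\theta_v$, $v\in V_1$, so that $\theta_vZ_v=|Z_v|$. The expected value of the sum is at least $\|c\|_1/\sqrt{12\Delta}\ge\alpha\|c\|_1$. ∎

**Proof of Theorem 3.2(a):** If $k<\lfloor n/8\rfloor$, Theorem 3.4 gives $1+\delta(n,k)\ge\sqrt{n/(2k)}\ge2$, which suffices.

Otherwise take $V,H,\alpha$ from Lemma A.4. Identify $V\times\{1,2\}$ with a subset of $\{1,\dots,n\}$. Let $\mathcal T$ consist of the sets $T_e=e\times\{1,2\}$, $e\in H$, so that $r=16d+4\le20d$.

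On $Q_n$, the vector $(\chi_{T_e})_{e\in H}$ takes at most $2^{4g}$ values. For independent uniform signs $\sigma_e=\sigma_{T_e}$, the standard bound for a maximum of subgaussian variables gives
$$\mathbb E_\sigma\max_x\frac1M\sum_e\sigma_e\chi_{T_e}(x)\le\sqrt{\frac{8g\ln2}M}\le\frac\alpha2.$$
Fix signs for which the maximum is at most $\alpha/2$. We claim that $z(\alpha)\in\mathcal E^k$.

Any $k$ columns come from a set $J$ of at most $k$ transversals. By (5) and separation, $(\alpha\sigma_e)_{e\in J}$ lies in the convex hull of the vectors $(\chi_e(\theta))_{e\in J}$. So there is a random $\theta$ with $\mathbb E\chi_e(\theta)=\alpha\sigma_e$ for $e\in J$.

Independently, choose $s$ signs uniformly subject to their product being $1$, and multiply the coordinates in each $V_i$ by the $i$-th sign. This preserves every $\chi_e(\theta)$ and makes $\mathbb E\chi_{e'}(\theta)=0$ for $\emptyset\ne e'\subsetneq e$.

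Let the coordinates $x_{v,1}$, and those outside $V\times\{1,2\}$, be further independent uniform signs, and put $x_{v,2}=\theta_vx_{v,1}$. Then $\mathbb E\chi_U(x)=0$ unless $U$ is a union of pairs $\{v\}\times\{1,2\}$. It follows that, for $e\in J$, the restriction of $x$ to $T_e$ has density $1+\alpha\sigma_e\chi_{T_e}$ with respect to the uniform distribution.

For $a\in\mathcal A_{T_e}$ put $y_a=\operatorname{sgn}\langle a,x\rangle$. The law of $x$ is symmetric, so $x$ and $y_a$ have mean zero. The variables $a_ix_i$, $i\in T_e$, are exchangeable, so Lemma A.3(1) gives
$$\mathbb E[x_iy_a]=\frac{a_i}r\,\mathbb E|\langle a,x\rangle|=\rho_r\Big(1+\frac\alpha{r-1}\Big)a_i\qquad(i\in T_e).$$
For $i\notin T_e$, negating $x_i$ together with its partner, if it has one, preserves both $y_a$ and the law of $x$. Hence $\mathbb E[x_iy_a]=0$. This proves the claim.

Lemma A.3(2) and $g\ge n/16$ now give $\delta(n,k)\ge\alpha/(40d)\ge2^{-15}d^{-1}\sqrt{n/k}$. ∎

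### (v) The Lower Bound for $k\le2^n/n^6$

From now on $r$ is an even integer with $|r-n/2|\le1$, the family $\mathcal T$ consists of all $r$-subsets, and $M=\binom nr$. The next lemma uses Maurey's sampling method [16].

**Lemma A.5** *For $n\ge6$ there are signs $\sigma_T$ such that:*

1. *$M^{-1}\sum_T\sigma_T\chi_T\le\sqrt{2n/M}$ on $Q_n$;*
2. *if $G:Q_n\to\mathbb R$ satisfies $\sigma_T\widehat G(T)\ge0$ for all $T\in\mathcal T$, and at most $k$ of these numbers are nonzero, then*
$$\sum_{T\in\mathcal T}|\widehat G(T)|\le8n\sqrt k\ \mathbb E|G|.$$

*Proof:* Choose the signs independently and uniformly. By Hoeffding's inequality, the first property fails with probability at most $2^n\mathrm e^{-n}<\frac12$.

A *$t$-sample* is a function $h(T)=\frac1t\sum_{i=1}^t\epsilon_i\chi_T(x^i)$ with $\epsilon_i=\pm1$ and $x^i\in Q_n$. There are at most $2^{(n+1)t}$ of them. Whenever $(n+4)t\le M$, fix for each $t$-sample a family $\mathcal U_h\subseteq\mathcal T$ of $(n+4)t$ sets on which $|h|$ is largest. The event that $\sigma_Th(T)>0$ for all $T\in\mathcal U_h$ has probability at most $2^{-(n+4)t}$. These events have total probability at most $\sum_{t\ge1}8^{-t}=\frac17$. Fix signs that avoid all of them and have the first property.

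Let $G$ be as stated. We may assume $\mathbb E|G|=1$, so that all its Fourier coefficients lie in $[-1,1]$. Let $0<\eta\le1$ and $t=\lceil8n/\eta^2\rceil$. Draw $x^1,\dots,x^t$ independently with density $|G|$ and put $\epsilon_i=\operatorname{sgn}G(x^i)$. Then $\mathbb Eh(T)=\widehat G(T)$. Since $2M\mathrm e^{-t\eta^2/8}<1$, Hoeffding's inequality yields a $t$-sample with $|h-\widehat G|<\eta/2$ on $\mathcal T$.

Suppose that $|\widehat G(T)|\ge\eta$ for at least $(n+4)t$ sets $T\in\mathcal T$. Then $|h|>\eta/2$ on $\mathcal U_h$. On that family $h$ has the sign of $\widehat G$, hence of $\sigma$, which we have excluded.

So fewer than $(n+4)t\le16n^2/\eta^2$ of the numbers $|\widehat G(T)|$ are at least $\eta$. The $j$-th largest is therefore at most $4n/\sqrt j$. Summing over $j\le k$ finishes the proof. ∎

**Proof of Theorem 3.2(b):** Use the signs of Lemma A.5 and put $\alpha=1/(48n^2\sqrt k)$. For large $n$ we have $M\ge2^n/(2\sqrt n)$, and then $k\le2^n/n^6$ implies $\sqrt{2n/M}\le\alpha/2$. By Lemma A.3(2), it remains to show that $z(\alpha)\in\mathcal E^k$.

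By (2), it suffices to prove
$$\sum_{a\in J}\langle b_a,w_a\rangle\le\max_{x\in Q_n}\sum_{a\in J}|\langle b_a,x\rangle|\tag{6}$$
for every set $J$ of at most $k$ columns and all $b_a\in\mathbb R^n$. Write $b_a=c_aa+v_a$ with $v_a\perp a$. Columns with $c_a\le0$ may be discarded. With $\gamma=\sum_ac_a$, the left side of (6) equals $\kappa\gamma(1+\frac\alpha{r-1})$.

Put $F(x)=\sum_ac_a|\langle a,x\rangle|$ and $G=F-\mathbb EF$. All supports have size $r$, so Lemma A.3(1) gives
$$\widehat G(T)=\frac{\sigma_T\kappa}{r-1}\sum_{a\in J\cap\mathcal A_T}c_a\qquad(T\in\mathcal T).$$
By Lemma A.5, $\mathbb E|G|\ge\kappa\gamma/(8n\sqrt k\,(r-1))$. The function
$$\mu=1+\frac1{6n}\big(\operatorname{sgn}G-\mathbb E\operatorname{sgn}G\big)$$
is a probability density with $|\mu-1|\le\frac1{3n}$, and
$$\mathbb E[\mu F]=\kappa\gamma+\frac{\mathbb E|G|}{6n}\ge\kappa\gamma\Big(1+\frac\alpha{r-1}\Big).\tag{7}$$

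We now show that the components $v_a$ cannot lower this average. Fix $a\in J\cap\mathcal A_T$, write $v=v_a$, and let $Z=\{x\in Q_n:\langle a,x\rangle=0\}$. Pointwise,
$$|\langle b_a,x\rangle|\ge c_a|\langle a,x\rangle|+\langle v,x\rangle\operatorname{sgn}\langle a,x\rangle+\mathbf 1_Z(x)\,|\langle v,x\rangle|.\tag{8}$$
The middle term has uniform mean $\rho_r\langle v,a\rangle=0$. Its mean under $\mu$ is therefore at least $-\|v\|_2/(3n)$.

For the last term, $\Pr(Z)=\rho_r\ge1/\sqrt{2n}$. Conditionally on $Z$, the mean of $x_ix_{i'}$ is $-a_ia_{i'}/(r-1)$ for $i\ne i'$. Since $v\perp a$,
$$\mathbb E[\langle v,x\rangle^2\mid Z]=\|v\|_2^2+\frac1{r-1}\sum_{i\in T}v_i^2\ge\|v\|_2^2.$$
As $|\langle v,x\rangle|\le\sqrt n\,\|v\|_2$, the conditional mean of $|\langle v,x\rangle|$ is at least $\|v\|_2/\sqrt n$. Using $\mu\ge\frac12$, the last term of (8) has mean under $\mu$ at least $\|v\|_2/(2\sqrt2\,n)\ge\|v\|_2/(3n)$.

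Summing (8) over $J$ gives $\mathbb E\big[\mu\sum_a|\langle b_a,x\rangle|\big]\ge\mathbb E[\mu F]$. Together with (7), this proves (6). Hence $\delta(n,k)\ge\alpha/(2r)\ge1/(96n^3\sqrt k)$. ∎
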